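# An Exponential Lower Bound on Axioms for a Logic of Responsibility with Bounded Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intentional epistemic act-utilitarian stit theory (*IEAUST*) derives objective and subjective obligations from one value function, but Ramírez Abarca's completeness theorem for it concerns models with two. This paper measures the cost of returning to one function when agents have at most $n$ choices. With two functions, it suffices to add a limited-choice schema of length $O(n^2)$. With one, every sound and complete Hilbert system with the standard modal rules has an axiom with at least $1.6^{n-1}/n^2$ distinct subformulas, even for a single agent. More generally, a system that is sound for $n$ choices and complete for $N\ge n$ choices needs an axiom with at least $2^{\lfloor n^2/8N\rfloor}/n$ subformulas. The exponent $n^2/N$ is optimal, up to a constant factor and a polynomial multiplier, when $N\ge 6n$ or there is only one agent. Consequently, for large $n$, axioms of polynomial size suffice exactly when $N=\Omega(n^2/\log n)$.

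## 1 Introduction

Whoever assigns blame has two standards at hand. One asks what it was best to do, given the facts. The other asks what was defensible, given what the agent knew. A utilitarian wants both to come from a single ranking of outcomes, and this constrains the verdicts that can be issued together.

Suppose that you sit on a medical review board. A patient had one of two infections, and the physician could not tell which. The board reaches three findings. First, given what she knew, she ought to have prescribed drug A or drug B rather than an herbal remedy. Second, B was objectively wrong for the first infection, and A for the second. Third, for each infection, some herbal remedy was objectively permitted. How many options did she have? The findings name three. But if they come from one ranking, then each herbal remedy is dominated by one of the drugs, and it can be a best option only where that drug is. No single remedy accounts for the third finding, so she had at least four options.

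Such arguments can be formalized in *IEAUST* [9], which builds on Horty's dominance ought [6] and on the subjective ought studied by Ramírez Abarca and Broersen [10]. The completeness theorems of [9, 10] use *bi-valued* models, where the two oughts have separate value functions. The second function is introduced there for technical reasons, and one would like to remove it.

The goal of this paper is to show how far it can be removed when the number of choices is limited. For the objective ought alone, such a limit costs one short schema [8, 7], and I show that the same holds for bi-valued *IEAUST*. With one value function, the limit requires axioms of exponential size. I also determine how the necessary size falls as the demand for completeness is relaxed. The paper is organized as follows.

- Section 2 explains the question and its relation to earlier work.
- Section 3 presents the semantics and a family of formulas generalizing the board's findings.
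- Section 4 states the lower and upper bounds, which are proved in Appendix A.

## 2 Verdicts, Values, and Limits on Choice

Three ideas underlie the results: (a) the difference between verdicts and values, (b) limits on choice, and (c) the cost of an axiomatization.

Regarding (a), degrees of blame in [9] depend on *deontic contexts*, which record whether an agent objectively and subjectively ought to have done something. The language reports these verdicts, but not the values behind them. I therefore use frames in which verdicts are primitive, as van Berkel and Lyon do for the objective ought [3], and ask when they can be recovered from a value function.

Regarding (b), a limit on the number of choices is a standard parameter of stit logic, captured by Xu's axioms for possible choices [11; 2, Ch. 17]. The example shows why it matters here. Recovering verdicts from values may require splitting one action into several.

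Regarding (c), I measure a proof system by its largest axiom, and I allow arbitrarily many axioms. I also allow approximations. A system that is sound for $n$ choices may be asked to prove only the formulas valid for some larger number $N$ of choices.

The closest work on this kind of cost is by Balbiani, Fernández-Duque, Herzig, and Iliev [1]. They use games to bound the size of formulas defining frame properties, obtaining for instance a linear lower bound for non-$n$-colourability. My argument instead combines the selection method of modal logic [4] with set families that have no small transversal although their small subfamilies do. The basic such family is the extremal example in Bollobás's theorem [5].

## 3 A Logic of Responsibility with Bounded Choice

### 3.1 Syntax & Semantics

**Definition 3.1 (Syntax).** Fix a finite non-empty set $Ags$ of agents and countably many atoms. Formulas are given by
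$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box\varphi\mid[\alpha]\varphi\mid K_\alpha\varphi\mid I_\alpha\varphi\mid\odot_\alpha\varphi\mid\odot^{\mathcal S}_\alpha\varphi .$$
The *size* of a formula is its number of distinct subformulas. This is at most its *length*, the number of its symbols.

The modalities express historical necessity, agency, knowledge, intention, objective obligation, and subjective obligation. I write $\Diamond$ for $\neg\Box\neg$ and $[r]$ for $\{1,\dots,r\}$.

The intended structures are the finite-choice *kiobt*-models of [9, Definitions 3.2 and 3.3]. These are branching-time models with choices, indistinguishability relations, topologies of intentions, and one value function on histories. In the clause for $I_\alpha$ I require the witnessing open set to be non-empty, as the seriality axiom of [9] presupposes. A model is *$n$-choice* if every agent has at most $n$ choices at every moment. The following relational presentation contains all that the proofs need.

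**Definition 3.2 (Verdict frames).** A *verdict frame* is a non-empty set $W$ of worlds, partitioned into *moments*, with the following data for each agent $\alpha$.

- Each moment is partitioned into finitely many *choices*. Any selection of one choice per agent at a moment has non-empty intersection.
- $W$ is partitioned into *information sets*, each a union of moments. Each information set is partitioned into *clusters*. A cluster is a union of $\alpha$'s choices and meets every moment of its information set.
- $O_\alpha$ is a union of choices, called *optimal*, and meets every moment.
- $S_\alpha$ is a union of clusters, called *approved*, and meets every information set.
- $U_\alpha$ is a set of worlds that meets every information set.

Let $w$ lie in moment $m$ and in $\alpha$'s information set $X$. At $w$, the modalities quantify universally over the following sets.

| $\Box$ | $[\alpha]$ | $K_\alpha$ | $\odot_\alpha$ | $\odot^{\mathcal S}_\alpha$ | $I_\alpha$ |
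|---|---|---|---|---|---|
| $m$ | $w$'s choice | $w$'s cluster | $O_\alpha\cap m$ | $S_\alpha\cap X$ | $U_\alpha\cap X$ |

The frame is *coherent* if every $O_\alpha\cap S_\alpha$ meets every moment. It is *$n$-choice* if no agent has more than $n$ choices at a moment. In that case no information set has more than $n$ clusters.

**Definition 3.3 (Utilitarian frames).** Let $\mathbf{Value}:W\to\mathbb R$. A *state* for $\alpha$ at $m$ is an intersection of one choice at $m$ for each other agent. With no other agents, the only state is $m$.

- For choices of $\alpha$ at $m$, put $L\preceq L'$ iff, for every state $Q$, no value in $L\cap Q$ exceeds a value in $L'\cap Q$.
- For clusters in one information set, put $C\preceq_s D$ iff $L\preceq L'$ whenever $L\subseteq C$ and $L'\subseteq D$ are choices at the same moment.

Let $\prec$ and $\prec_s$ be the strict parts. A verdict frame is *utilitarian* if, for some one function $\mathbf{Value}$ and every agent, the optimal choices are the $\prec$-maximal ones and the approved clusters are the $\prec_s$-maximal ones.

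**Lemma 3.4.** *A formula satisfiable on an $n$-choice utilitarian frame is satisfiable in an $n$-choice kiobt-model. The converse holds for formulas without intention operators.*

### 3.2 Formalization of Counting Principles

Fix $\alpha$ and omit it from the subscripts. Take distinct atoms $p_1,\dots,p_r,q_1,\dots,q_j$, with $r\ge1$ and $j\ge0$, and let $\mathrm{Excl}$ say that no two of them are both true. Call a cluster *labelled* by an atom if that atom holds throughout it. For $k\in[j]$ and $J\subseteq[r]$, put
$$\mu(k,J):=\neg K\neg\Big(\neg\odot\neg Kq_k\ \wedge\ \odot\bigwedge_{i\in J}\neg Kp_i\Big).$$
This says that, at some moment of the current information set, a cluster labelled $q_k$ contains an optimal choice while no cluster labelled $p_i$ with $i\in J$ does.

**Definition 3.5 (Counting formulas).** For $0\le t_1,\dots,t_j\le r$, let $\theta_\alpha(r;t_1,\dots,t_j)$ be
$$\Box\,\mathrm{Excl}\ \wedge\ \bigwedge_{i\in[r]}\Diamond Kp_i\ \wedge\ \odot^{\mathcal S}\bigvee_{i\in[r]}Kp_i\ \wedge\ \bigwedge_{k\in[j]}\ \bigwedge_{J\subseteq[r],\ |J|<t_k}\mu(k,J).$$

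The board's findings correspond to $\theta_\alpha(2;2)$, and the argument from the introduction generalizes.

**Lemma 3.6.** *If $\theta_\alpha(r;t_1,\dots,t_j)$ holds at an index of a finite-choice kiobt-model, then $\alpha$ has at least $r+t_1+\dots+t_j$ choices there.*

## 4 Axiomatization

**Definition 4.1 (Proof systems).** The system $\Lambda_R$ of [9] has the classical tautologies, **S5** for $\Box$, $[\alpha]$, and $K_\alpha$, **K** for both oughts, **KD** for $I_\alpha$, and the axioms below for each agent.

| Topic | Axioms |
|---|---|
| Agency | $\Box p\to[\alpha]p$; and $\bigwedge_i\Diamond[\alpha_i]p_i\to\Diamond\bigwedge_i[\alpha_i]p_i$ for distinct $\alpha_i$ |
| Knowledge | $Kp\to[\alpha]p$; $\ \Diamond Kp\to K\Diamond p$ |
| Objective ought | $\Box p\to\odot p$; $\ \odot p\to\Box\odot p$; $\ \odot p\to\odot[\alpha]p$; $\ \odot p\to\Diamond[\alpha]p$ |
| Subjective ought | $K\Box p\to\odot^{\mathcal S}p$; $\ \odot^{\mathcal S}p\to K\Box\odot^{\mathcal S}p$; $\ \odot^{\mathcal S}p\to\odot^{\mathcal S}Kp$; $\ \odot^{\mathcal S}p\to\Diamond Kp$ |
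| Intention | $\Box Kp\to Ip$; $\ Ip\to\Box KIp$ |
| $(ConSO)$ | $\odot^{\mathcal S}p\to\neg\odot\neg p$ |

Its rules are Modus Ponens, Substitution, and Necessitation. The system $\Lambda_R'$ omits $(ConSO)$. I write $\Lambda\oplus\Gamma$ for $\Lambda$ with additional axioms $\Gamma$. The limited-choice schema, taken for every agent, is
$$\bigwedge_{0\le i\le n}\Diamond[\alpha]p_i\ \to\bigvee_{0\le i<l\le n}\Diamond(p_i\wedge p_l).\tag{$APC_n$}$$

By [9, Proposition 4.2 and Theorem 4.4], $\Lambda_R$ is sound for *kiobt*-models, and $\Lambda_R'$ is sound and complete for bi-valued ones. The latter result extends to limited choice.

**Proposition 4.2 (Two value functions).** *For every $n\ge1$, $\Lambda_R'\oplus APC_n$ is sound and complete for $n$-choice bi-valued kiobt-models.*

The corresponding system for one value function falls short by a quadratic margin.

**Proposition 4.3 (The limited-choice schema alone).** *Let $n\ge3$. The system $\Lambda_R\oplus APC_n$ is incomplete for $N$-choice kiobt-models if $N<\lfloor(n+1)^2/4\rfloor$, and complete for them if $N\ge n^2/2+4n$.*

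The main results give the cost of narrowing this margin.

**Definition 4.4.** For $1\le n\le N$, let $\mathsf s(n,N)$ be the least positive integer $s$ for which some set $\Gamma$ of formulas of size at most $s$ makes $\Lambda_R\oplus\Gamma$ sound for $n$-choice *kiobt*-models and complete for $N$-choice *kiobt*-models. If there is none, put $\mathsf s(n,N)=\infty$.

Adding $\Lambda_R$ to a system preserves these two properties. A lower bound on $\mathsf s(n,N)$ therefore applies to every system with the same three rules.

**Theorem 4.5 (Lower bounds).** *For any number of agents and all $1\le n\le N$,*
$$\mathsf s(n,n)\ \ge\ \frac{F_{n+1}}{n^2}\ \ge\ \frac{1.6^{\,n-1}}{n^2}\qquad\text{and}\qquad \mathsf s(n,N)\ \ge\ \frac{2^{\lfloor n^2/8N\rfloor}}{n},$$
*where $F_1=F_2=1,F_3=2,\dots$ are the Fibonacci numbers.*

**Theorem 4.6 (Upper bounds).**

*(a) For any number of agents and $N\ge6n$, there is a finite set $\Gamma$ of formulas of length $O(n^2\,2^{12n^2/N})$ such that $\Lambda_R\oplus\Gamma$ is sound for $n$-choice and complete for $N$-choice kiobt-models.*

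*(b) For one agent, there is a finite set $\Gamma$ of formulas of length $2^{O(n)}$ such that $\Lambda_R\oplus\Gamma$ is sound and complete for $n$-choice kiobt-models.*

Completeness for $n$ choices implies completeness for $N\ge n$ choices, so (b) covers the range $n\le N<6n$ for one agent. Thus, if $N\ge6n$ or $|Ags|=1$, then $\mathsf s(n,N)$ is $2^{\Theta(n^2/N)}$ up to polynomial factors in $n$. Theorems 4.5 and 4.6(a) also give the exact threshold for short axioms.

**Corollary 4.7.** *For any number of agents and any function $N(n)\ge n$, the quantity $\mathsf s(n,N(n))$ is polynomially bounded for all large $n$ iff $N(n)=\Omega(n^2/\log n)$.*

## 5 Conclusion

Under a limit on choice, the second value function of [9] separates a logic with short axioms from one that needs exponentially large ones. Polynomial-size axioms improve on the quadratic margin of $APC_n$ by a logarithmic factor and no more. The lower bounds use only one agent with non-trivial choices, the values $0$ and $1$, and counting formulas without intention operators. Their source is the requirement that one ranking explain both kinds of obligation.

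Some questions remain. For several agents and $n\le N<6n$, I have proved only lower bounds. In particular, I have not shown that the exact $n$-choice logic of several agents is finitely axiomatizable. The base of the exponential is also undetermined, and the lower bounds do not cover systems with additional rules of inference.

## A Metalogic Results for Bounded Choice

A *bounded morphism* is a map $f$ such that $f(R(w))=R(f(w))$ for each world $w$ and each modality's accessibility relation $R$. Pulling a valuation back along $f$ preserves truth. Hence a formula satisfiable at a world in the image of $f$ is satisfiable on its domain.

### A.1 Frames and Canonical Models

*Proof of Lemma 3.4.* Given a utilitarian frame, form a tree with a root, the frame's moments above the root, and the worlds of each moment as leaves above that moment. Each world $w$ determines one history $h_w$, which receives the value of $w$.

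At the middle level, copy the choices, clusters, and valuation. Give an information set $X$ the topology $\{\emptyset,U_\alpha\cap X,X\}$. At the root and at each leaf, give every agent one choice, which is also a cluster, and the trivial topology. This is an $n$-choice *kiobt*-model. The epistemic cluster $[L]^m_\alpha$ of [9] is the intersection with $m$ of the cluster containing $L$, so the dominance orderings of [9] agree with Definition 3.3. By induction, a world $w\in m$ and the index $\langle m,h_w\rangle$ satisfy the same formulas.

Conversely, given a *kiobt*-model, take its indices as worlds, its $\sim_\alpha$-classes as clusters, and its *ex ante* information sets as information sets. The own action condition and uniformity of historical possibility give the requirements on clusters. Give $\langle m,h\rangle$ the value of $h$, define $O_\alpha$ and $S_\alpha$ by dominance, and let $U_\alpha=W$. All modalities except $I_\alpha$ keep their meaning. ∎

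**Lemma A.1.** *(a) Every coherent $n$-choice verdict frame validates $\Lambda_R\oplus APC_n$.*

*(b) Let $\Lambda$ be a consistent axiomatic extension of $\Lambda_R'\oplus APC_n$. Its canonical frame, over any non-empty set of atoms, is an $n$-choice verdict frame. It is coherent if $\Lambda$ contains $(ConSO)$. In the canonical model, any union of clusters of an information set $X$ is defined within $X$ by a formula.*

*Proof.* The axioms are Sahlqvist formulas, so they are canonical for their first-order correspondents [4, Theorem 4.42]. In the presence of **S5**, these correspondents say the following.

- The agency axioms say that choices partition moments and are independent.
- The knowledge axioms say that clusters are unions of choices, and that the relations for $\Box$ and $K_\alpha$ commute. The classes of their composite are the information sets.
- The objective axioms say that the set of $\odot_\alpha$-successors lies in the current moment, depends only on that moment, is a union of choices, and is non-empty.
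- The subjective axioms say the same of the $\odot^{\mathcal S}_\alpha$-successors, with information sets and clusters in place of moments and choices.
- The intention axioms and **D** say that the $I_\alpha$-successors form a non-empty subset of the information set that depends only on that information set.
- $(ConSO)$ expresses coherence.
- $APC_n$ says that among any $n+1$ worlds of a moment, two share a choice.

This proves everything except definability. Given distinct clusters of the canonical model, some formula $K_\alpha\chi$ holds throughout the first and fails throughout the second. As $X$ has finitely many clusters, Boolean combinations of these formulas define all their unions. ∎

*Proof of Proposition 4.2.* Soundness follows from [9] and the pigeonhole principle. For completeness, put on the canonical frame
$$\mathbf{Value}_{\mathcal O}(w)=|\{\alpha: w\in O_\alpha\}|,\qquad \mathbf{Value}_{\mathcal S}(w)=|\{\alpha: w\in S_\alpha\}|.$$
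Within a state for $\alpha$, the other agents' contributions are constant. The first function therefore ranks $\alpha$'s choices by membership in $O_\alpha$, and the second ranks $\alpha$'s clusters by membership in $S_\alpha$. Apply the tree construction of Lemma 3.4 with both functions. ∎

### A.2 Lower Bounds

*Proof of Lemma 3.6.* By the proof of Lemma 3.4 we may work in a utilitarian frame. Both dominance relations are transitive, because every choice meets every state and every cluster meets every moment of its information set.

If $L$ is optimal and $L\preceq L'$, then $L'$ is optimal. Indeed, $L'\prec L''$ would imply $L\prec L''$. By finiteness, each unapproved cluster $C$ satisfies $C\prec_s D$ for some approved cluster $D$. It follows that

$(\ast)$ at every moment where $C$ contains an optimal choice, so does $D$.

Now suppose that $\theta_\alpha(r;t_1,\dots,t_j)$ holds. Every cluster of the current information set meets the current moment, so it has at most one label. Each $p_i$ labels some cluster, and each approved cluster has a label $p_i$. Hence clusters labelled $q_k$ are unapproved.

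Fix $k$. For each cluster labelled $q_k$, choose an approved cluster as in $(\ast)$. Let $J$ consist of the indices of the chosen clusters' labels. Then $\mu(k,J)$ is false, so $|J|\ge t_k$. Thus at least $t_k$ clusters are labelled $q_k$. Altogether there are at least $r+\sum_k t_k$ clusters, and each contains a choice at the current moment. ∎

**Definition A.2 (The frames $\mathcal F(\mathcal E)$).** Fix an agent $\alpha$, integers $a,j\ge1$, and a family $\mathcal E$ of non-empty subsets of $[a]$. The worlds of $\mathcal F(\mathcal E)$ are the pairs
$$(E,x)\quad\text{with}\quad E\in\mathcal E\cup\{*\},\quad x\in\{d_1,\dots,d_a,c_1,\dots,c_j\}.$$
The first coordinate determines the moment, and the second determines $\alpha$'s cluster. Agent $\alpha$ has singleton choices and one information set, and $U_\alpha=W$. Its verdicts are as follows.

- The approved clusters are $d_1,\dots,d_a$.
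- At $E\in\mathcal E$, the optimal choices are the $d_i$ with $i\in E$, together with all the $c_k$.
- At $*$, the optimal choices are $d_1,\dots,d_a$.

For every other agent $\beta$, each moment is a single choice, cluster, and information set, and $O_\beta=S_\beta=U_\beta=W$.

This is a coherent $(a+j)$-choice verdict frame. A *transversal* of $\mathcal E$ is a subset of $[a]$ that meets all members of $\mathcal E$.

**Lemma A.3.** *If $\mathcal E$ has a transversal $P$ of size $t\ge1$, then $\mathcal F(\mathcal E)$ is a bounded morphic image of an $(a+jt)$-choice utilitarian frame with values in $\{0,1\}$.*

*Proof.* Replace each cluster $c_k$ by clusters $c_{k,i}$ for $i\in P$, each with one world at every moment. Replace each world $(*,d_i)$ by two worlds forming a single choice of $\alpha$. Assign values as follows.

- At $E\in\mathcal E$, the worlds of $d_i$ and $c_{k,i}$ have value $1$ if $i\in E$, and $0$ otherwise.
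- At $*$, the two worlds of $d_i$ have values $0$ and $1$, and the world of $c_{k,i}$ has value $0$.

The other agents still have one choice and one cluster per moment, so $\alpha$ faces a single state. Let all sets $U_\beta$, including $U_\alpha$, contain every world.

At $E$, the maximal choices are those of value $1$. They lie over the $d_i$ with $i\in E$ and, since $P\cap E\neq\emptyset$, over every $c_k$. At $*$, every choice contains a world of value $0$, so no $d_i$ is $\preceq$ any choice, while $c_{k,i}\prec d_i$. Thus the maximal choices at $*$ are the $d_i$.

The moment $*$ also shows that no cluster $d_i$ is $\preceq_s$ any cluster. Moreover, $c_{k,i}\prec_s d_i$. So the maximal clusters are exactly the $d_i$, and merging the copies is a surjective bounded morphism. ∎

**Lemma A.4.** *If a formula $\psi$ of size at most $s$ is refutable on $\mathcal F(\mathcal E)$, then it is refutable on $\mathcal F(\mathcal E')$ for some $\mathcal E'\subseteq\mathcal E$ with $|\mathcal E'|\le(a+j)s$.*

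*Proof.* Fix a valuation and a world refuting $\psi$. Keep that world's moment and the moment $*$. For each subformula $K_\alpha\chi$ and each cluster where it fails, keep a moment at which that cluster has a world refuting $\chi$. For each false subformula $\odot^{\mathcal S}_\alpha\chi$ or $I_\alpha\chi$, keep a moment containing a witness to its falsity. This keeps at most $1+(a+j)(s-1)$ members of $\mathcal E$.

Restrict the model to the kept moments. By induction, every subformula retains its truth value at each remaining world. True modal formulas stay true under restriction. False ones keep a witness, by construction for $K_\alpha$, $\odot^{\mathcal S}_\alpha$, and $I_\alpha$, and because all other modalities stay within a moment. ∎

For $1\le T<a$, let
$$\mathcal E_T=\{[a]\setminus B: B\subseteq[a],\ |B|=T\}.$$
Make $p_i$ true exactly on $d_i$, and $q_k$ exactly on $c_k$. Every $J\subseteq[a]$ with $|J|\le T$ is disjoint from a member of $\mathcal E_T$, whose moment witnesses $\mu(k,J)$. Hence
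$$\theta_\alpha(a;\underbrace{T+1,\dots,T+1}_{j})\ \text{ is satisfiable on }\mathcal F(\mathcal E_T).\tag{1}$$

**Proposition A.5.** *Suppose that $n\le N$, $j\ge1$, $1\le t\le T<a$, $a+jt\le n$, and $a+j(T+1)>N$. Then*
$$n\cdot\mathsf s(n,N)\ \ge\ \binom at\Big/\binom Tt .$$

*Proof.* Suppose that $\Gamma$ is as in Definition 4.4, with sizes at most $s$, and that $ns\binom Tt<\binom at$.

A $t$-subset of $[a]$ misses $[a]\setminus B$ iff it lies in $B$. So each member of $\mathcal E_T$ is missed by exactly $\binom Tt$ such subsets. It follows that every subfamily with at most $ns$ members has a transversal of size $t$.

If a member of $\Gamma$ were refutable on $\mathcal F(\mathcal E_T)$, Lemma A.4 would refute it on the frame of such a subfamily, since $a+j\le n$. Lemmas A.3 and 3.4 would then refute it in an $n$-choice *kiobt*-model, contrary to soundness. So $\mathcal F(\mathcal E_T)$ validates $\Gamma$. It also validates $\Lambda_R$, by Lemma A.1(a). The rules preserve validity on a frame, so it validates every theorem of $\Lambda_R\oplus\Gamma$.

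By Lemma 3.6, the negation of the formula in (1) is valid in all $N$-choice *kiobt*-models. By completeness it is a theorem, which contradicts (1). ∎

*Proof of Theorem 4.5.* For the first bound, take $N=n$, $j=1$, $T=t$, and $a=n-t$, where $1\le t<n/2$. Proposition A.5 gives $n\,\mathsf s(n,n)\ge\binom{n-t}{t}$. This inequality is trivial for $t=0$ and $t=n/2$. The identity
$$\sum_{t=0}^{\lfloor n/2\rfloor}\binom{n-t}{t}=F_{n+1}$$
has at most $n$ summands, so $n^2\,\mathsf s(n,n)\ge F_{n+1}$. Finally, $F_{n+1}\ge1.6^{n-1}$ by induction.

For the second bound, let $t=\lfloor n^2/8N\rfloor$. The claim is trivial if $t=0$. Otherwise $1\le t\le n/8$. Put
$$T=\lfloor n/4\rfloor,\qquad a=2T,\qquad j=\lfloor n/2t\rfloor .$$
Then $t\le T<a$, $j\ge1$, and $a+jt\le n$. Since $a\ge T+1$,
$$a+j(T+1)\ \ge\ (j+1)(T+1)\ >\ \frac n{2t}\cdot\frac n4\ \ge\ N.$$
Proposition A.5 gives $n\,\mathsf s(n,N)\ge\binom{2T}{t}/\binom Tt\ge2^t$. ∎

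### A.3 Completeness with Additional Choices

Let $C$ be an unapproved cluster in an information set $X$. A *support* for $C$ is a set $P_C$ of approved clusters of $X$ with the following property: at each moment where $C$ contains an optimal choice, so does some member of $P_C$.

**Lemma A.6.** *Let $\mathcal F$ be an $n$-choice verdict frame. Suppose that, for every agent and information set, the unapproved clusters have supports with $\sum_C|P_C|\le\ell$. Then $\mathcal F$ is a bounded morphic image of a $(4n+2\ell)$-choice utilitarian frame.*

*Proof.* I first construct new actions for each agent separately, and then combine them by adding their values.

**Tags and menus.** Fix $\alpha$ and an information set $X$ with $a$ approved clusters. Below, $C$ ranges over the unapproved clusters of $X$, $D$ over the approved ones, and $\delta$ over $\{0,1\}$. Introduce *tags*
$$C^*\ \text{ and }\ C^{D,\delta}\ \ (D\in P_C)\quad\text{over } C,\qquad\qquad D^*\ \text{ and }\ D^\delta\quad\text{over } D.$$
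Whenever $C$ contains an optimal choice at $m$, fix a cluster $D(C,m)\in P_C$ that also does.

A *menu* at a moment $m\subseteq X$ is indexed by a pair $(\epsilon,\sigma)$. Here $\epsilon\in\{0,1\}$, and $\sigma$ selects for each cluster $A$ of $X$ a choice $\sigma(A)\subseteq A\cap m$. The menu consists of *options*. Each option has a tag, an underlying choice at $m$, and a level, as follows.

| Tag | Its options, as pairs (choice, level) |
|---|---|
| $C^*$ | $(L,0)$ for every choice $L\subseteq C\cap m$ |
| $D^*$ | $(L,3)$ for every optimal $L\subseteq D\cap m$; $(L,2)$ for every other choice $L\subseteq D\cap m$; and $(\sigma(D),0)$ |
| $D^\delta$ | exactly one option: $(L,3)$ for some optimal $L\subseteq D\cap m$, if one exists and $\delta=\epsilon$; otherwise $(\sigma(D),1)$ |
| $C^{D,\delta}$ | $(\sigma(C),0)$; and, if $\delta=\epsilon$ and $D=D(C,m)$, also $(L,3)$ for every optimal $L\subseteq C\cap m$ |

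The starred tags have at most $n+a$ options in total, the tags $D^\delta$ have $2a$, and the tags $C^{D,\delta}$ have at most $2\ell+(n-a)$. So a menu has at most $4n+2\ell$ options. The table also gives three properties.

1. In every menu, each tag has an option, and each choice at $m$ underlies an option.
2. In every menu, the choices underlying options of level $3$ are exactly the optimal choices at $m$.
3. If a tag lies over $A$ and $L\subseteq A\cap m$ is a choice, then in some menu at $m$ that tag has an option over $L$. For unstarred tags, take $\epsilon=1-\delta$ and $\sigma(A)=L$.

**The frame.** A new world is a tuple $(w,(z_\alpha,x_\alpha)_{\alpha\in Ags})$. Here $z_\alpha$ is a menu of $\alpha$ at the moment of $w$, $x_\alpha$ is an option in $z_\alpha$, and $w$ belongs to the choice underlying $x_\alpha$.

A new moment fixes the old moment and all the menus. A new choice of $\alpha$ also fixes $x_\alpha$. A new cluster of $\alpha$ fixes just the tag of $x_\alpha$. The new information sets and the new sets $U_\alpha$ are the preimages of the old ones. Independence of choices is inherited from $\mathcal F$, and by property 1 every cluster meets every moment of its information set.

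Let the value of a new world be the sum of the levels of its options, and define optimality and approval by dominance. Within a state for $\alpha$, the other agents' levels are fixed. So $\preceq$ simply compares the levels of $\alpha$'s options, and the optimal options are those of level $3$. Likewise, one tag is $\preceq_s$ another iff, in every menu over $X$, no level of the first exceeds a level of the second.

**Approved tags.** Each $D^*$ has an option of level at least $2$ in every menu, while every tag has an option of level at most $1$ in some menu. Hence $D^*$ is not $\preceq_s$ any tag, and it is approved.

Each $C^*$ has only options of level $0$, so $C^*\prec_s D^*$. Whenever $C^{D,\delta}$ has an option of level $3$, the sole option of $D^\delta$ has level $3$. Also, $C^{D,\delta}$ always has an option of level $0$, and $D^\delta$ never does. Hence $C^{D,\delta}\prec_s D^\delta$. Thus all approved tags lie over approved clusters, and every approved cluster has an approved tag over it.

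**The morphism.** Project each new world to its first coordinate. By property 1 and independence, each new moment and each new choice maps onto the corresponding old one. This gives surjectivity and the conditions for $\Box$, $[\alpha]$, and $I_\alpha$. Property 2 gives the condition for $\odot_\alpha$. By property 3, each new cluster maps onto its underlying cluster. This gives the condition for $K_\alpha$ and, with the description of the approved tags, the condition for $\odot^{\mathcal S}_\alpha$. ∎

*Proof of Theorem 4.6(a).* Put $g=\lfloor N/6n\rfloor\ge1$ and $\rho=\lceil n/g\rceil$. Then $\rho\le n$ and $\rho\le12n^2/N+1$. Let $\Gamma$ consist of $APC_n$ and all formulas
$$\neg\theta_\alpha(r;t_1,\dots,t_j)\qquad\text{with}\quad r\le\rho,\quad j\le n,\quad r+\textstyle\sum_k t_k>n.$$
This is a finite set of formulas of length $O(n^2 2^\rho)$. Soundness follows from Lemma 3.6.

For completeness, take an information set $X$ of an agent $\alpha$ in the canonical model of $\Lambda_R\oplus\Gamma$. Divide its approved clusters into $r\le\rho$ non-empty blocks of at most $g$ clusters each. List its unapproved clusters as $C_1,\dots,C_j$. By Lemma A.1(b), we can substitute for $p_i$ a formula defining the $i$th block within $X$, and for $q_k$ a formula defining $C_k$.

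Under this substitution, $\mu(k,[r])$ is false in $X$, by coherence. Choose a smallest set $J_k$ for which $\mu(k,J_k)$ is false, and put $t_k=|J_k|$. The substitution instance of $\theta_\alpha(r;t_1,\dots,t_j)$ is then true in $X$. So the negation of this counting formula is not in $\Gamma$, and therefore $\sum_k t_k\le n$.

The falsity of $\mu(k,J_k)$ says that the clusters in the blocks indexed by $J_k$ form a support for $C_k$. These supports have total size at most $gn$. Since $4n+2gn\le6gn\le N$, Lemmas A.6 and 3.4 show that every consistent formula is satisfiable in an $N$-choice *kiobt*-model. ∎

*Proof of Proposition 4.3.* Take $a=\lceil(n+1)/2\rceil$, $j=n-a$, and $T=a-1$. By Lemma A.1(a), $\mathcal F(\mathcal E_T)$ validates $\Lambda_R\oplus APC_n$. By (1) and Lemma 3.6, it satisfies a formula that requires $a(j+1)=\lfloor(n+1)^2/4\rfloor$ choices in a *kiobt*-model. This proves incompleteness.

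For the second claim, use the canonical frame of $\Lambda_R\oplus APC_n$. By coherence, the set of all approved clusters of an information set is a support for each unapproved one. If there are $a$ approved clusters, these supports have total size at most $a(n-a)\le n^2/4$. Apply Lemmas A.6 and 3.4. ∎

### A.4 Exact Completeness for One Agent

*Proof of Theorem 4.6(b).* Call a verdict frame $G$ a *skeleton* if it is $n$-choice, its choices are singletons, it has one information set and at most $8^n$ moments, and its set $U$ contains every world. There are finitely many skeletons up to isomorphism.

Let $\triangle$ range over the five modalities other than $I$, and let $R_\triangle$ be the corresponding relation of $G$. With an atom $p_x$ for each $x\in G$, form the Jankov–Fine style formula (cf. [4])
$$\chi_G:=K\Box\Big(\bigvee_{x}p_x\ \wedge\bigwedge_{x\ne y}\neg(p_x\wedge p_y)\ \wedge\bigwedge_{x,\triangle}\Big(p_x\to\triangle\!\!\bigvee_{y\in R_\triangle(x)}\!\!p_y\ \wedge\!\!\bigwedge_{y\in R_\triangle(x)}\!\!\neg\triangle\neg p_y\Big)\Big).$$
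It holds at a world iff the atoms define a map from that world's information set to $G$ that is a bounded morphism for these five modalities. Such a map is necessarily onto. The length of $\chi_G$ is $O(|G|^2)=2^{O(n)}$.

Let $\Gamma$ consist of $APC_n$ and the formulas $\neg\chi_G$ for those skeletons $G$ such that $\chi_G$ is unsatisfiable on $n$-choice utilitarian frames. Soundness follows from Lemma 3.4. For completeness, let $\varphi$ be consistent, and take the canonical model over the atoms of $\varphi$.

**The canonical model is finite.** Number the clusters of each information set by members of $[n]$. The *colour* of a world records its true atoms, its cluster's number, and its membership in $O$, $S$, and $U$. The *profile* of a choice is the set of colours in it. The profile of a moment is the set of profiles of its choices, and the profile of an information set is the set of profiles of its moments.

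Relate two worlds if they agree in colour and in the profiles of their choices, moments, and information sets. This is a bisimulation, so related maximal consistent sets are equal. Only finitely many combinations of colours and profiles exist. The model is therefore finite, and each of its subsets is definable.

**A skeleton.** Let $X$ be an information set containing a world that satisfies $\varphi$. The *shape* of a moment of $X$ lists, for each cluster, its numbers of optimal and non-optimal choices at that moment. There are at most $\binom{3n}{n}\le8^n$ shapes.

Build a skeleton $G$ with one moment for each shape occurring in $X$. It has the same clusters as $X$, with the same ones approved. At each moment, each cluster has the numbers of optimal and non-optimal worlds that the shape prescribes. Define $f:X\to G$ by matching the choices of each moment bijectively with the worlds of its shape, respecting clusters and optimality.

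Then $f$ is a bounded morphism for the five modalities, and its fibres are definable. So a substitution instance of $\chi_G$ holds in the canonical model, and $\neg\chi_G\notin\Gamma$. Hence there are an information set $Y$ of an $n$-choice utilitarian frame and a surjection $h:Y\to G$ that is a bounded morphism for the five modalities.

**Combining $X$ and $Y$.** Let
$$Z=\{(w,y)\in X\times Y: f(w)=h(y)\}.$$
Define its moments, choices, and clusters componentwise, and let it be a single information set. Give $(w,y)$ the value of $y$, and put $(w,y)$ in $U$ iff $w\in U$.

Consider the moment of $Z$ determined by moments $m\subseteq X$ and $m'\subseteq Y$ with $f(m)=h(m')$. Each choice $L'$ at $m'$ maps to a single world of $G$, which is the image of exactly one choice $L$ at $m$. The choices at the new moment are these products $L\times L'$. Thus they correspond bijectively to the choices at $m'$ and carry the same sets of values. Since $f$ is bijective on clusters, the clusters of $Z$ correspond bijectively to those of $Y$, and each meets every moment of $Z$. Every moment of $Y$ occurs in some such pair $(m,m')$.

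With one agent, dominance depends only on these sets of values. So $Z$ is an $n$-choice utilitarian frame in which $(w,y)$ lies in $O$, respectively $S$, iff $y$ does.

It remains to check that the projection $(w,y)\mapsto w$ is a bounded morphism onto $X$.

- *Successors map to successors.* This is immediate for $\Box$, $[\alpha]$, and $K$. For the two oughts it holds because $h$ preserves, and $f$ reflects, membership in $O$ and $S$.
- *Successors lift.* Let $v$ be a $\triangle$-successor of $w$. Then $f(v)$ is a $\triangle$-successor of $f(w)=h(y)$. So $y$ has a $\triangle$-successor $y'$ with $h(y')=f(v)$, and $(v,y')$ is the required successor of $(w,y)$.
- *Intentions.* The projection is onto because $h$ is. The condition for $I$ then follows from the definition of $U$.

Thus $\varphi$ is satisfiable on $Z$ and, by Lemma 3.4, in an $n$-choice *kiobt*-model. ∎
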